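\documentclass[english,conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{definitn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Wig}{Wig}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Even Unimodular Lattices Beyond the Siegel--Weil Bound for the Gaussian Wiretap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Belfiore and Sol\'e \cite{BS} showed by averaging that, for $8\mid n$, some even unimodular lattice of dimension $n$ has secrecy gain at least $\beta_n\sim\frac12\vartheta^n$, where $\vartheta=1.086\ldots$ We prove that, in every large dimension divisible by $8$, the best gain exceeds $\beta_n$ by a factor at least $1+c\sqrt n\,2^{-n/4}$. We also prove that only an exponentially small relative excess is possible. For a lattice drawn according to its mass, the gain is asymptotically normal around $\beta_n$ with relative scale $2^{-n/4}$. No conjecture is assumed: we prove the Belfiore--Sol\'e conjecture for all unimodular lattices whose gain exceeds $\vartheta^n/(1+\frac{n}{4\pi})$. The general conjecture remains open.
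\end{abstract}

\section{Introduction}

On Wyner's wiretap channel \cite{Wyner}, Alice hides a message from Eve by sending a random element of a coset. When the noise is Gaussian and the cosets are those of a lattice, Belfiore and Oggier \cite{BO} measure Eve's confusion by the secrecy gain. This is the supremum, over a parameter $y>0$, of the ratio between the theta series of $\Z^n$ and that of the lattice.

Belfiore and Sol\'e \cite{BS} conjectured that the supremum is attained at $y=1$ for unimodular lattices. From the Siegel--Weil formula they deduced that the best gain $\chi_n$ of an even unimodular lattice is at least $\beta_n\sim\frac12\vartheta^n$. This average is studied further in \cite{OSB}. Cohn and de Courcy-Ireland \cite[Theorem 1.2]{CdCI} proved an energy bound which implies that, at $y=1$, the constant $\frac12$ cannot be increased. Any improvement must therefore be of lower order, and $\beta_n$ appears to have remained the best lower bound for large $n$. The conjecture has been verified for the known extremal even lattices \cite{EH}, in small dimensions \cite{LO}, and for special infinite families \cite{Pinchak}. A related inequality for extremal lattices is proved in \cite{SDS}.

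We prove that, for large $n$ divisible by $8$ and absolute constants $c,C>0$,
\begin{equation}
\frac{\vartheta^n}{2}\left(1+c\sqrt n\,2^{-n/4}\right)\le\chi_n\le\frac{\vartheta^n}{2}\left(1+Ce^{-n/10^4}\right).\label{eq:main}
\end{equation}
For comparison, $\beta_n=\frac12\vartheta^n\big(1-((-1)^{n/8}+o(1))2^{-n/4}\big)$. So the second term gains a factor of order $\sqrt n$, and it is now positive also when $16\mid n$. We obtain the limit law of the secrecy gain as well.

The use of high moments to beat a mean value bound goes back to Rogers \cite{Rogers}. For Haar-random lattices, Str\"ombergsson and S\"odergren \cite{SS} derived from moments a central limit theorem for point counts in sets of subexponential volume. For even unimodular lattices the moments are sums over Lagrangian subspaces, a viewpoint used for Narain lattices by Maloney and Witten \cite{MW}. Our main work is to control these oscillating sums up to an order proportional to $n$.

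Section \ref{sec:not} fixes the notations. Section \ref{sec:gain} proves the conjecture for lattices of large gain, and the upper bound in (\ref{eq:main}). Section \ref{sec:asym} proves the lower bound and the limit law. Section \ref{sec:back} interprets the results on the channel.

\section{Notations and previous results}\label{sec:not}

\subsection{Theta series and secrecy gain}

Throughout, $k=n/2$. The letters $c,C$ denote positive absolute constants that may change from line to line. A lattice $\Lambda\subset\R^n$ is unimodular if it equals its dual, and even if all squared lengths are even. Put
\[
\Theta_\Lambda(y)=\sum_{x\in\Lambda}e^{-\pi y\|x\|^2},\qquad\vartheta_3(q)=\sum_{m\in\Z}q^{m^2},\qquad\vartheta=\vartheta_3(e^{-\pi})=1.08643\ldots
\]

\begin{definitn}
The secrecy function and the secrecy gain of a unimodular lattice are $\Xi_\Lambda(y)=\vartheta_3(e^{-\pi y})^n/\Theta_\Lambda(y)$ and $\chi_\Lambda=\sup_{y>0}\Xi_\Lambda(y)$.
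\end{definitn}

For such a lattice, Poisson summation gives
\begin{equation}
\Theta_\Lambda(y)=y^{-k}\Theta_\Lambda(1/y),\qquad\Xi_\Lambda(y)=\Xi_\Lambda(1/y).\label{eq:jacobi}
\end{equation}

\subsection{The Siegel--Weil bound}

For $8\mid n$, let $\Omega_n$ be the set of classes of even unimodular lattices, and let $\chi_n=\max_{\Lambda\in\Omega_n}\chi_\Lambda$. The symbols $\Prob$ and $\Ex$ refer to the probability on $\Omega_n$ proportional to the mass $1/|\mathrm{Aut}(\Lambda)|$. The Siegel--Weil formula reads
\[
\Ex\,\Theta_\Lambda(y)=E_k(iy),\qquad E_k(z)=\frac12\sum_{\gcd(\mathsf c,\mathsf d)=1}(\mathsf cz+\mathsf d)^{-k}.
\]
The bound of \cite{BS} is $\chi_n\ge\beta_n$, where
\begin{equation}
\beta_n=\frac{\vartheta^n}{E_k(i)},\qquad E_k(i)=2+2(-1)^{n/8}2^{-n/4}+O(5^{-n/4}).\label{eq:beta}
\end{equation}
The explicit terms come from $\pm(\mathsf c,\mathsf d)=(0,1),(1,0),(1,1),(1,-1)$.

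\subsection{Two tools}

The first tool is the matroid union theorem of Edmonds and Nash-Williams \cite{Oxley}, in the following form.

\emph{(M) If every subfamily $F$ of a finite family of vectors satisfies $|F|-2\rk F\le d$, then two linearly independent subfamilies cover all but at most $d$ of the vectors.}

The second is a discrete Brascamp--Lieb inequality with constant $1$ \cite[Theorem 1.3]{CDKSY}.

\emph{(BL) Let $\phi_1,\dots,\phi_m:\Z^m\to\Z^2$ be homomorphisms such that $2\rk U\le\sum_j\rk\phi_j(U)$ for every subgroup $U$. Then $\sum_x\prod_j|u_j(\phi_jx)|\le\prod_j\|u_j\|_2$ for all $u_j\in\ell^2(\Z^2)$.}

Applying (BL) to one coordinate at a time extends it to $(\Z^n)^m$. Now take Riemann sums of mesh $\varepsilon$, in which both sides are multiplied by $\varepsilon^{mn}$. For Schwartz functions $u_j$ on $(\R^n)^2$ we obtain
\begin{equation}
\int_{(\R^n)^m}\prod_j|u_j(\phi_jx)|\,dx\le\prod_j\|u_j\|_2.\label{eq:BL}
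\end{equation}

\section{The secrecy gain}\label{sec:gain}

\subsection{Position of the maximum}

\begin{theorem}\label{th:max}
Let $\Lambda$ be unimodular of any dimension $n$, and let $b=n/(4\pi)$. For every $y\ne1$,
\[
\boxed{\Xi_\Lambda(y)<\frac{\vartheta^n}{\min\{\Theta_\Lambda(1),\,1+b\}}}
\]
Hence $y=1$ is the unique maximum of $\Xi_\Lambda$ whenever $\Theta_\Lambda(1)\le1+b$, and in particular whenever $\chi_\Lambda>\vartheta^n/(1+b)$.
\end{theorem}

\begin{IEEEproof}
By (\ref{eq:jacobi}) we may take $y>1$. Put $w=e^{-\pi(y-1)}$, $\theta=\Theta_\Lambda(1)$ and $a=\min\{\theta,1+b\}/(1+b)$. Differentiating (\ref{eq:jacobi}) at $1$ gives
\begin{equation}
\sum_{x\in\Lambda}\|x\|^2e^{-\pi\|x\|^2}=b\theta.\label{eq:mean}
\end{equation}
Give each $x\in\Lambda$ the weight $e^{-\pi\|x\|^2}$, and remove the weight $a\le1$ from the origin. The remaining weight is $\theta-a\ge ab$. With respect to it, the mean of $\|x\|^2$ is $b\theta/(\theta-a)\le1+b$. Jensen's inequality for $t\mapsto w^t$ gives
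\[
\Theta_\Lambda(y)\ge a(1+bw^{1+b}).
\]
The function $\log(1+bw^{1+b})-bw$ is nonincreasing on $[0,1]$, because $(1+b)w^b\le1+bw^{1+b}$ by the weighted arithmetic-geometric mean inequality. Comparing with its value at $w=1$,
\begin{equation}
\Theta_\Lambda(y)\ge a(1+b)e^{-b(1-w)}.\label{eq:lowtheta}
\end{equation}

On $[0,e^{-\pi}]$ we have $\vartheta_3<1.1$, $\vartheta_3'\ge2$ and $\vartheta_3''<0.05$. So $\log\vartheta_3$ is strictly concave there and lies below its tangent at $e^{-\pi}$. The slope of this tangent is given by (\ref{eq:mean}) for $\Z$, and we get
\[
\vartheta_3(we^{-\pi})^n<\vartheta^ne^{-b(1-w)}.
\]
Dividing by (\ref{eq:lowtheta}) completes the proof.
\end{IEEEproof}

\subsection{Optimal and extremal lattices}

\begin{corollary}\label{cor:opt}
The secrecy function has its unique maximum at $y=1$ for
\begin{enumerate}
\item every $\Lambda\in\Omega_n$ with $\chi_\Lambda\ge\beta_n$, so that $\chi_n=\vartheta^n/\min_{\Lambda\in\Omega_n}\Theta_\Lambda(1)$;
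\item every unimodular lattice of minimal squared length $\mu\ge1+n/(4\pi)$;
\item every extremal even unimodular lattice.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
1) It suffices to check that $E_k(i)<1+b$. We have $E_4(i)=\frac34\vartheta^8=1.455\ldots$ and $E_8(i)=2.119\ldots$ For $k\ge12$, $E_k(i)\le\frac12\sum_{(\mathsf c,\mathsf d)\ne0}(\mathsf c^2+\mathsf d^2)^{-6}<2.1$.

2) By (\ref{eq:mean}), $b\theta\ge(1+b)(\theta-1)$, that is, $\theta\le1+b$.

3) Here $\mu=2\lfloor n/24\rfloor+2$, so 2) applies unless $n=16,40,64,88$. In these dimensions, extremality determines the theta series as a polynomial in $E_4$ and the discriminant $\Delta$. Since $\Delta(i)=E_4(i)^3/1728$, we obtain the following values, all smaller than $1+b$.
\[
\begin{array}{|c|l|c|}\hline
n&\text{Theta series}&\Theta_\Lambda(1)\\\hline
16&E_4^2&2.1192\ldots\\
40&E_4^5-1200E_4^2\Delta&1.9977\ldots\\
64&E_4^8-1920E_4^5\Delta+627840E_4^2\Delta^2&1.9999\ldots\\
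88&E_4^{11}-2640E_4^8\Delta+1813680E_4^5\Delta^2-244992000E_4^2\Delta^3&1.9999\ldots\\\hline
\end{array}
\]
\end{IEEEproof}

The formula for $\chi_n$ in 1) was used conjecturally in \cite{BS}. Case 3) can also be reached from the theorem of Duke and Jenkins \cite{DJ} on the zeros of extremal forms, which \cite{SDS} uses to prove $\Xi_\Lambda>1$ for these lattices.

\subsection{An upper bound}

The next result adds an exponential error term to the estimate $\Theta_\Lambda(1)\ge2-o(1)$ of \cite{CdCI}. As in that paper, the proof applies Poisson summation to an auxiliary function. The exponent is not optimized.

\begin{theorem}\label{th:upper}
Every unimodular lattice of large dimension $n$ satisfies $\Theta_\Lambda(1)\ge2-Ce^{-n/10^4}$ and
\[
\boxed{\chi_\Lambda\le\frac{\vartheta^n}{2}\left(1+Ce^{-n/10^4}\right)}
\]
\end{theorem}

\begin{IEEEproof}
Write $\tau=\pi\|x\|^2$ and $m=\lceil0.045k\rceil$. Take the Taylor polynomial of degree $m-1$ of $y\mapsto e^{-y\tau}$ at $1.05$, and evaluate it at $1$:
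\[
\psi(x)=e^{-1.05\tau}\sum_{j<m}\frac{(0.05\tau)^j}{j!}.
\]
The Fourier transform $\hat\psi$ is obtained in the same way from $F_\tau(y)=y^{-k}e^{-\tau/y}$. Since $\psi\ge0$ and $\psi(0)=1$, Poisson summation gives $\sum_\Lambda\hat\psi\ge1$. We split this sum into three parts.

\emph{The origin.} The power series of $(1.05-t)^{-k}$ has positive coefficients. Comparing $t=0.05$ with $t=0.045$,
\[
\hat\psi(0)\le(10/9)^m\,1.005^{-k}\le Ce^{-0.00024k}.
\]

\emph{The range $0<\tau\le k/2$.} The generating function of the Laguerre polynomials gives
\[
\frac{(-1)^m}{m!}F_\tau^{(m)}(y)=y^{-k-m}e^{-\tau/y}L_m^{(k-1)}(\tau/y).
\]
The zeros of $L_m^{(k-1)}$ are the eigenvalues of the symmetric tridiagonal matrix with diagonal entries $2j+k$ ($0\le j<m$) and off-diagonal entries $\sqrt{j(j+k-1)}$ ($1\le j<m$). They are thus at least $k-2\sqrt{m(m+k)}$, which exceeds $k/2$ for large $k$. As $L_m^{(k-1)}(0)>0$, the Lagrange remainder $F_\tau(1)-\hat\psi(x)$ is positive. So these vectors contribute at most $\Theta_\Lambda(1)-1$ together with the main terms $e^{-\tau}$ of the next range.

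\emph{The range $\tau>k/2$.} Use Cauchy's form of the remainder on the circle $|y-1.05|=0.06$. With $v=\mathrm{Re}(1/y)$,
\[
\sum_{\tau>k/2}|\hat\psi(x)-e^{-\tau}|\le6\,(5/6)^m\max_y\,|y|^{-k}\sum_{\tau>k/2}e^{-v\tau}.
\]
On the circle, $v\le1/0.99$ and $|y|^{-1}=v/\cos(\arg y)\le e^{0.0017}v$. If $v\le1$, then $v^k\Theta_\Lambda(v)=\Theta_\Lambda(1/v)\le\Theta_\Lambda(1)$. If $v>1$, then
\[
v^k\sum_{\tau>k/2}e^{-v\tau}\le e^{(v-1)k/2}\Theta_\Lambda(1)\le e^{0.0051k}\Theta_\Lambda(1).
\]
Moreover $(5/6)^m\le e^{-0.0082k}$.

Adding the three parts,
\[
1\le Ce^{-0.00024k}+\Theta_\Lambda(1)-1+6e^{-0.0014k}\Theta_\Lambda(1).
\]
This is the first claim. The second follows from Theorem \ref{th:max}.
\end{IEEEproof}

\section{Asymptotic Analysis}\label{sec:asym}

From now on, $n$ is a sufficiently large multiple of $8$. This section proves our main result.

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ such that, for all large $n$ divisible by $8$ and all $1\le t\le c\sqrt n$,
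\begin{equation}
\Prob\left[\chi_\Lambda\ge\beta_n\left(1+t\,2^{-n/4}\right)\right]\ge e^{-Ct^2}.\label{eq:tail}
\end{equation}
As $n\to\infty$, the variable $2^{n/4}(\chi_\Lambda/\beta_n-1)$ converges in distribution to a standard normal variable. With probability $1-O(2^{-n/4})$, the unique maximum of $\Xi_\Lambda$ is at $y=1$.
\end{theorem}

Rare lattices with short vectors distort the high moments of $\Theta_\Lambda(1)$. We will remove the contribution of short vectors, and show that what remains has nearly Gaussian cumulants up to order $cn$.

\subsection{The Siegel--Weil formula in degree $s$}

For $Z$ in the Siegel half-space of degree $s$, let $G_Z(x)=\exp(\pi i\sum_{j,l}Z_{jl}\langle x_j,x_l\rangle)$ on $(\R^n)^s$. We use standard properties of the Weil representation and of the Wigner transform \cite[Chapters 1 and 4]{Folland}. Since $8\mid n$, the group $\mathrm{Sp}_{2s}(\Z)$ acts unitarily on Schwartz functions on $(\R^n)^s$, with
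\[
\gamma G_Z=\det(\mathsf CZ+\mathsf D)^{-k}G_{\gamma Z},\qquad\gamma=\begin{pmatrix}\mathsf A&\mathsf B\\\mathsf C&\mathsf D\end{pmatrix}.
\]
The Wigner transform
\[
\Wig F(p,q)=\int F(q+x/2)\overline{F(q-x/2)}\,e^{-2\pi i\langle p,x\rangle}dx
\]
is multiplicative on tensor products. With $\gamma$ acting on the column $(p,q)$, it satisfies
\[
\|\Wig F\|_2=\|F\|_2^2,\qquad\int\Wig F(p,0)\,dp=|F(0)|^2,\qquad\Wig(\gamma F)=(\Wig F)\circ\gamma^{-1}.
\]

For $s=1$, let $\mathcal G$ be the space of finite linear combinations of the $G_z$. For $f\in\mathcal G$ put
\[
\|f\|_*=\sup_{\gamma\in\mathrm{SL}_2(\Z)}\|\gamma f\|_\infty.
\]
Modularity of theta series means that $\sum_\Lambda\gamma f=\sum_\Lambda f$ for $\Lambda\in\Omega_n$. An upper triangular $\gamma$ multiplies $f$ by a function of modulus $1$. Any other $\gamma$ acts by an integral kernel of modulus $|\mathsf C|^{-k}\le1$, so that $\|\gamma f\|_\infty\le\|f\|_1$.

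View $\Q^{2s}$ as a sum of $s$ symplectic planes, called \emph{sites}. Site $j$ has coordinates $(p_j,q_j)$, and $\pi_j$ is the projection onto it. Coprime symmetric pairs $(\mathsf C,\mathsf D)$ modulo $\mathrm{GL}_s(\Z)$ correspond bijectively to the Lagrangian subspaces $W=\{\mathsf Cp+\mathsf Dq=0\}$ of $\Q^{2s}$. For $f_j\in\mathcal G$ set
\[
T_W(f_1,\dots,f_s)=\big(\gamma(f_1\otimes\dots\otimes f_s)\big)(0).
\]
For $f_j=G_{z_j}$ this equals $\det(\mathsf CZ+\mathsf D)^{-k}$ with $Z=\mathrm{diag}(z_j)$, so it depends only on $W$.

Siegel's theorem \cite{Siegel,Freitag} states that, for $k>s+1$,
\[
\Ex\sum_{x\in\Lambda^s}G_Z(x)=\sum_{(\mathsf C,\mathsf D)}\det(\mathsf CZ+\mathsf D)^{-k},
\]
where the sum over classes of pairs converges absolutely. By multilinearity,
\begin{equation}
\Ex\prod_{j=1}^s\sum_{x\in\Lambda}f_j(x)=\sum_WT_W(f_1,\dots,f_s).\label{eq:SW}
\end{equation}

For a rational subspace or quotient $U$, let $\int_U$ denote integration over $U\otimes\R^n$, normalized so that the integer points have covolume $1$. The properties of the Wigner transform give
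\begin{equation}
|T_W(f_1,\dots,f_s)|^2=\int_W\prod_j\Wig f_j(p_j,q_j).\label{eq:wig}
\end{equation}

\begin{definitn}
The height $H$ of $W$ is the Euclidean covolume of $W\cap\Z^{2s}$. Its defect and its complexity are
\[
d=\max_{U\subseteq W}\Big(2\dim U-\sum_j\dim\pi_jU\Big)\ge0,\qquad K=2^{2d-s}H^2.
\]
We call $W$ \emph{connected} if it is not a direct sum along a nontrivial partition of the sites. A \emph{pair} is one of the four Lagrangians with $s=2$ that are graphs of $2\times2$ signed permutation matrices of determinant $-1$.
\end{definitn}

A pair is connected, with $d=0$ and $H=2$. If $s=1$, then $d=1$.

\subsection{Size of one term}

\begin{lemma}\label{lem:defect}
For every $W$ there is a set $S_0$ of $d$ sites such that, for all $f_j\in\mathcal G$,
\[
|T_W(f_1,\dots,f_s)|\le\prod_{j\in S_0}\|f_j\|_*\prod_{j\notin S_0}\|f_j\|_2.
\]
\end{lemma}

\begin{IEEEproof}
\emph{Choice of coordinates.} Take a subspace that attains $d$, and suppose that its projection has dimension $2$ at exactly $r$ sites. The other sites contribute nothing to the symplectic form on this subspace. So its projection to the sum of these $r$ sites is isotropic, and has dimension at most $r$. The kernel $U$ of that projection therefore also attains $d$, and $\dim\pi_jU\le1$ for all $j$. With $S=\{j:\pi_jU\ne0\}$, we have $d=2\dim U-|S|$.

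In (\ref{eq:wig}) we may apply an element of $\mathrm{SL}_2(\Z)$ simultaneously to site $j$ and to $f_j$. This preserves both norms of $f_j$. So we may assume that $U$ lies in the space $\Q^S$ of the coordinates $p_j$, $j\in S$. Let $V\subseteq\Q^S$ be the orthogonal complement of $U$, and let $W_1=\{w\in W:q_S=0\}$.

For $U\subseteq U'\subseteq W_1$, the definition of $d$ gives
\begin{equation}
2\dim(U'/U)\le\sum_{j\notin S}\dim\pi_jU'.\label{eq:semi}
\end{equation}
In particular, $U$ contains every vector of $W$ supported on the coordinates $p_S$. Since $W$ is Lagrangian, such vectors form the annihilator of $q_S(W)$. Hence $q_S(W)=V$ and $\dim(W_1/U)=s-|S|$.

\emph{Integration.} We integrate (\ref{eq:wig}) over $U$, then over $W_1/U$, then over $W/W_1$. Put $F=\bigotimes_{j\in S}f_j$. The lattices $U\cap\Z^S$ and $V\cap\Z^S$ have the same covolume, so Fourier inversion gives
\[
\left|\int_U\Wig F(p_S+u,q_S)\,du\right|\le\Phi(q_S):=\int_V|F(q_S+x/2)F(q_S-x/2)|\,dx.
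\]
The factors with $j\notin S$ are constant along $U$, and $q_S$ is constant along $W_1$. By (\ref{eq:semi}), inequality (\ref{eq:BL}) applies on $W_1/U$ to translates of these factors. It bounds the second integral by $\Phi(q_S)\prod_{j\notin S}\|f_j\|_2^2$.

Finally, $q_S$ identifies the integer points of $W/W_1$ with a sublattice of $V\cap\Z^S$. So $\int_{W/W_1}\Phi\le\int_V\Phi=(\int_V|F|)^2$. We have shown that
\[
|T_W(f_1,\dots,f_s)|\le\int_V|F|\cdot\prod_{j\notin S}\|f_j\|_2.
\]

\emph{The integral over $V$.} For $S'\subseteq S$, the coordinate forms on $V$ indexed by $S'$ have rank $|S'|-\dim(U\cap\Q^{S'})$. Also $2\dim(U\cap\Q^{S'})-|S'|\le d$, so (M) applies to these forms. Since $2\dim V=|S|-d$, the set $S$ splits into two bases and a set $S_0$ of size $d$.

Bound the factors in $S_0$ by their suprema, and apply the Cauchy--Schwarz inequality to the products over the two bases. Each basis is an integral change of variables, with Jacobian at least $1$. Thus $\int_V|F|\le\prod_{S_0}\|f_j\|_\infty\prod_{S\setminus S_0}\|f_j\|_2$.
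\end{IEEEproof}

We also need a bound that decreases with the height. Let $g_z=(2\im z)^{n/4}G_z$ and $g=g_i$, so that $\|g_z\|_2=1$. Then
\[
\Wig g_z(p,q)=2^n\exp\left(-2\pi\|p-zq\|^2/\im z\right).
\]
By (\ref{eq:wig}), $|T_W(g_{z_1},\dots,g_{z_s})|=(2^s/\det\mathcal Q)^{n/4}$, where $\mathcal Q$ is the quadratic form $\sum_j|p_j-z_jq_j|^2/\im z_j$ on $W\cap\Z^{2s}$.

Suppose that all $z_j$ lie in a fixed compact subset of the upper half-plane, and that at most $r$ of them differ from $i$. Then $\mathcal Q$ is at least a constant times the Euclidean form, and differs from it by a form of rank at most $2r$. So $\det\mathcal Q\ge c^{2r}H^2$, and
\begin{equation}
|T_W(g_{z_1},\dots,g_{z_s})|\le e^{Cnr}\left(4^d/K\right)^{n/4}.\label{eq:height}
\end{equation}
Here the constants depend on the compact set, and equality holds for $r=0$.

\subsection{Number of terms}

\begin{lemma}\label{lem:count}
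Every connected $W$ other than a pair has $K\ge1.06$. For $R\ge1$, at most $(2R)^{Cs}$ connected Lagrangians of $\Q^{2s}$ have $K\le R$.
\end{lemma}

\begin{IEEEproof}
\emph{A matrix for $W$.} Let the columns of the $2s\times s$ matrix $B$ be a basis of $W\cap\Z^{2s}$. For a set $F$ of rows, the vectors of $W$ vanishing on $F$ form a subspace $U$ with $\dim U=s-\rk F$ and $\sum_j\dim\pi_jU\le2s-|F|$. Hence $|F|-2\rk F\le d$.

By (M), there are two row bases $I,I'$ with $|I\cap I'|\le d$. Let $J$ be the union of $I'$ and the complement of $I$, and let $m=|J|\le2s$. Let $P$ and $Q$ be the submatrices of $B$ with rows $I$ and $J$. Put
\[
N=|\det P|,\qquad A=QP^{-1}.
\]
The triple $(I,J,A)$ determines $W$. The entries of $A$ lie in $N^{-1}\Z$. Its columns lie in the lattice $M=\Z^m+A\Z^s$, and $[M:\Z^m]\le N$.

Let $\sigma_1,\dots,\sigma_s$ be the singular values of $A$. At most $d$ rows of $B$ occur in both $P$ and $Q$, so the Cauchy--Binet formula gives
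\[
N^2\prod_j(1+\sigma_j^2)=\det(P^TP+Q^TQ)\le2^dH^2.
\]
Also $N\prod_j\sigma_j=\sqrt{\det Q^TQ}\ge1$. Dividing,
\begin{equation}
N\prod_j\frac{\sigma_j+\sigma_j^{-1}}2\le2^{-d}K.\label{eq:sing}
\end{equation}
Every factor on the left is at least $1$.

\emph{The gap.} Call $a\in I\setminus J$ \emph{clean} if column $a$ of $A$ is a signed coordinate vector $\pm\mathbf e_{a'}$ and is orthogonal to the other columns. In that case $a'\notin I$. Column $a$ of $BP^{-1}$ is $\mathbf e_a\pm\mathbf e_{a'}$, and the other columns vanish at $a$ and $a'$. So $\mathbf e_a\pm\mathbf e_{a'}\in W$, while $\mathbf e_a\mp\mathbf e_{a'}$ lies in the Euclidean complement $W^\perp$. The map $(p,q)\mapsto(-q,p)$ sends $W^\perp$ onto $W$.

It follows that $W$ contains a line inside one site, if $a$ and $a'$ belong to the same site, and a pair on two sites otherwise. A Lagrangian that contains a Lagrangian of some of the sites splits along them. Thus a connected $W$ with a clean index is a pair or has $s=1$.

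If $K<1.06<3/(2\sqrt2)$, then (\ref{eq:sing}) forces $d=0$, $N=1$ and all $\sigma_j<\sqrt2$. So $A$ is a signed permutation matrix, and every index is clean. As $d=0$ excludes $s=1$, the first claim follows.

\emph{A bound on $s$.} Let $W$ be connected with $K\le R$. By (\ref{eq:sing}), $d\le R$, $N\le R$, $\sigma_j\le2R$ and $\sum_j(\sigma_j-\sigma_j^{-1})^2\le4R^2$. The entries of $A^TA-\mathrm{Id}$ lie in $N^{-2}\Z$, and the sum of their squares is $\sum_j(\sigma_j^2-1)^2\le16R^4$. So all but at most $16R^8$ columns of $A$ are unit vectors orthogonal to all other columns.

A nonintegral unit vector of $M$ has all entries of modulus less than $1$. Its support is therefore determined by its class in $M/\Z^m$, and has at most $N^2$ elements. So at most $N^3$ of these orthonormal columns are nonintegral. Altogether, at most $16R^8+R^3+R$ indices are not clean. Since there is no clean index when $s>2$,
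\begin{equation}
s\le18R^8.\label{eq:sR}
\end{equation}

\emph{Approximating $A$.} For $l\ge1$, let $\rho_l$ be the number of $\sigma_j$ in $(2^l,2^{l+1}]$. For $\sigma\ge2$ we have $\sigma\le((\sigma+\sigma^{-1})/2)^4$, so (\ref{eq:sing}) gives $\sum_ll\rho_l\le4\log_2R$. There are at most $R^4$ such sequences $(\rho_l)$. By the singular value decomposition,
\[
A=A_0+\sum_{l\ge1}2^{l+1}X_lY_l,\qquad\|A_0\|\le2,\quad\|X_l\|\le1,\quad\|Y_l\|\le1,
\]
in operator norm, where $X_l$ is $m\times\rho_l$ and $Y_l$ is $\rho_l\times s$.

The unit ball of a normed space of dimension $\nu$ has an $\varepsilon$-net of size at most $(3/\varepsilon)^\nu$. Replace $X_l$ and $Y_l$ by points of such nets with $\varepsilon=4^{-l-1}$. This changes the $l$-th term by at most $2^{-l}$, and leaves at most $2^{18sl\rho_l}$ possibilities for it. So $A$ is within operator distance $3$ of one of at most $R^{76s}$ fixed matrices.

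\emph{The count.} There are at most $16^s$ choices of $(I,J)$. By the Hermite normal form of the dual lattice, there are at most $R^{2m}$ choices of $M$. A ball of radius $3$ contains at most $R(2m+1)^{36}$ points of $M$, because two of its points in the same class differ by an integer vector of squared length at most $36$. Choosing the columns of $A$ one by one, the number of $W$ is at most
\[
16^s\,R^{4s}\,R^{76s}\left(R(4s+1)^{36}\right)^s.
\]
By (\ref{eq:sR}), this is at most $(2R)^{Cs}$.
\end{IEEEproof}

\subsection{Removing the short vectors}

The norm $\|g\|_*=2^{n/4}$ is too large for Lemma \ref{lem:defect} to be useful. A small change in $L^2$ makes it exponentially small. Put $\eta=e^{-n/2000}$.

\begin{lemma}\label{lem:cut}
We can write $g=f+h$, with $f,h\in\mathcal G$, so that:
\begin{enumerate}
\item $\|f\|_*\le\eta$ and $\|h\|_2\le\eta$;
\item $h=\sum_za_zg_z$ with $\sum_z|a_z|\le e^{Cn}$, the points $z$ lying in a compact subset of the upper half-plane independent of $n$;
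\item the variable $X=\sum_{x\in\Lambda}f(x)$ is real on $\Omega_n$, and
\begin{equation}
2^{n/4}\big(\Theta_\Lambda(1)-E_k(i)\big)=X+Y,\qquad\Ex|Y|\le\eta.\label{eq:XY}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Write $u=\pi\|x\|^2/n$, and fix a large integer $\ell$ independent of $n$. Let $\varphi(x)$ be the probability that a binomial variable with $\ell n$ trials and success probability $e^{-u}$ is at least $\ell n(e^{-0.175}+e^{-0.18})/2$. Then $0\le\varphi\le1$ and $\varphi(0)=1$. Hoeffding's inequality gives
\[
1-\varphi\le e^{-n}\quad(u\le0.175),\qquad\varphi\le e^{-n}\quad(u\ge0.18).
\]
Choose $\gamma_1,\dots,\gamma_4\in\mathrm{SL}_2(\Z)$ with bottom rows $(0,1),(1,0),(1,1),(1,-1)$, and define
\[
h_j=\varphi\cdot\gamma_jg,\qquad h=\sum_{j=1}^4\gamma_j^{-1}h_j,\qquad f=g-h.
\]
The function $\varphi$ is a polynomial in $e^{-u}$ of degree at most $\ell n$, and the absolute values of its coefficients sum to at most $3^{\ell n}$. This proves 2), with points $z=\gamma_j^{-1}(\gamma_ji+it)$, $0\le t\le\ell$.

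We have $|\gamma_jg|=(2v)^{n/4}e^{-vun}$ with $v\in\{1,\frac12\}$. Since $\frac14\log2<0.174$, this is at most $e^{-n/1000}$ for $u\ge0.175$. Therefore
\begin{equation}
\|(1-\varphi)\gamma_jg\|_\infty\le e^{-n/1000}.\label{eq:flat}
\end{equation}
Let $\rho(x)=3^ke^{-3\pi\|x\|^2}$, which has integral $1$. For $u\le0.18$ and $r\in\{1,2\}$, we have $|\gamma_jg|^r\le e^{-rn/1000}e^{3(0.18-u)n}$. As $0.54<\frac12\log3$, it follows that, on all of $\R^n$,
\begin{equation}
|h_j|^r\le e^{-rn/1000}\rho+e^{-rn}|\gamma_jg|^r.\label{eq:major}
\end{equation}
Since $\|\gamma_jg\|_1\le2^k$ and $\|\gamma_jg\|_2=1$, both $\|h_j\|_1$ and $\|h_j\|_2$ are $O(e^{-n/1000})$. This bounds $\|h\|_2$.

Now let $\gamma\in\mathrm{SL}_2(\Z)$. If $\gamma\gamma_j^{-1}$ is not upper triangular, then $\|\gamma\gamma_j^{-1}h_j\|_\infty\le\|h_j\|_1$. It is upper triangular for at most one $j$, and for that $j$ the function $\gamma g-\gamma\gamma_j^{-1}h_j$ is bounded by (\ref{eq:flat}). If there is no such $j$, then $\im\gamma i\le\frac15$ and $\|\gamma g\|_\infty\le(2/5)^{n/4}$. In every case $\|\gamma f\|_\infty=O(e^{-n/1000})$, which proves 1).

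By modularity,
\[
X=2^{n/4}\Theta_\Lambda(1)-\sum_jh_j(0)-\sum_j\sum_{x\in\Lambda\setminus\{0\}}h_j(x).
\]
Each $h_j$ is real on $\Lambda$, because $h_j(0)$ is real, $\mathrm{Re}\,\gamma_ji\in\frac12\Z$ and $\Lambda$ is even. By (\ref{eq:beta}), $\sum_jh_j(0)=2^{n/4}E_k(i)+O((2/5)^{n/4})$. Moreover,
\[
\Ex\sum_{x\ne0}\rho(x)=3^k(E_k(3i)-1)\le\sum_{\mathsf c\ge1,\ \mathsf d\in\Z}|\mathsf ci+\mathsf d/3|^{-4}=O(1),
\]
and $\Ex\sum_x|\gamma_jg(x)|\le2^{n/4}\,\Ex\,\Theta_\Lambda(1/2)=O(2^{3n/4})$. So (\ref{eq:major}) with $r=1$ proves 3).
\end{IEEEproof}

\subsection{Limit of the cumulants}

\begin{lemma}\label{lem:cum}
There is an absolute constant $\delta>0$ such that the cumulants $\kappa_s$ of $X$ satisfy
\[
|\kappa_2-4|\le e^{-\delta n},\qquad|\kappa_s|\le e^{-\delta n}\quad(1\le s\le\delta n,\ s\ne2).
\]
\end{lemma}

\begin{IEEEproof}
The sets of sites along which $W$ splits form a Boolean algebra. So $W$ decomposes uniquely into connected Lagrangians, and $T_W$ factors accordingly. Comparing (\ref{eq:SW}) with the moment-cumulant formula gives, for $s<k-1$,
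\[
\kappa_s=\sum_{W\text{ connected}}T_W(f,\dots,f).
\]

Since $\|f\|_2\le2$, Lemma \ref{lem:defect} gives a first bound,
\begin{equation}
|T_W(f,\dots,f)|\le2^s\eta^d.\label{eq:first}
\end{equation}
For a second bound, expand $f=g-h$ in each argument. Let $T$ be one of the $2^s$ resulting terms, with $h$ at $r$ sites. Let $L=e^{Cn}$ with $C$ large. Part 2) of Lemma \ref{lem:cut} implies $\|h\|_*\le L$, and also $\|g\|_*\le L$. Lemma \ref{lem:defect} and (\ref{eq:height}) give, respectively,
\[
|T|\le L^d\eta^{r-d},\qquad|T|\le L^r\left(4^d/K\right)^{n/4}.
\]
Choose $\alpha\in(0,1)$, independent of $n$, with $\eta^{1-\alpha}L^\alpha=1$. In the geometric mean of the two bounds with weights $1-\alpha$ and $\alpha$, the number $r$ disappears. Summing the terms,
\[
|T_W(f,\dots,f)|\le2^se^{Cnd}K^{-\alpha n/4}.
\]
A weighted geometric mean with (\ref{eq:first}) removes $d$ in the same way. So, for an absolute constant $c_1>0$,
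\[
|T_W(f,\dots,f)|\le2^sK^{-c_1n}.
\]

Group the connected $W$ other than pairs according to $1.06^l\le K<1.06^{l+1}$. By Lemma \ref{lem:count}, their total contribution is at most
\[
\sum_{l\ge1}2^s\left(2\cdot1.06^{l+1}\right)^{Cs}1.06^{-c_1nl}\le e^{-cn},
\]
provided $s/n$ is smaller than a suitable absolute constant.

For a pair, $T_W(g,g)=2^k\det(\mathsf Ci+\mathsf D)^{-k}$ has modulus $1$, by the equality case of (\ref{eq:height}). So the determinant is a Gaussian integer of modulus $2$. As $4\mid k$, we get $T_W(g,g)=1$. Lemma \ref{lem:defect} with $d=0$ then gives $T_W(f,f)=1+O(\eta)$. The four pairs thus contribute $4+O(\eta)$ to $\kappa_2$.
\end{IEEEproof}

\subsection{Consequences}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
Let $\mathcal N$ be normal with mean $0$ and variance $4$, and let $1\le m\le\delta n/8$. The number $\Ex X^m/m!$ is the coefficient of $\zeta^m$ in $\exp(\sum_{s\le\delta n}\kappa_s\zeta^s/s!)$. On the circle $|\zeta|=\sqrt m$, the exponent differs from $2\zeta^2$ by at most $e^{\sqrt m-\delta n}\le1$. Cauchy's estimate gives
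\begin{equation}
|\Ex X^m-\Ex\mathcal N^m|\le2\,m!\,m^{-m/2}e^{2m+\sqrt m-\delta n}\le m^{m/2}e^{-\delta n/2}.\label{eq:mom}
\end{equation}

\emph{The limit law.} By the method of moments, $X$ converges in distribution to $\mathcal N$. By (\ref{eq:XY}), $\Theta_\Lambda(1)\to2$ in probability, and Markov's inequality gives $\Prob[\Theta_\Lambda(1)>3]=O(2^{-n/4})$. Outside this event, Theorem \ref{th:max} places the unique maximum at $y=1$, and
\begin{equation}
2^{n/4}\left(\frac{\chi_\Lambda}{\beta_n}-1\right)=-\frac{X+Y}{\Theta_\Lambda(1)}.\label{eq:ratio}
\end{equation}
The right side converges in distribution to $-\mathcal N/2$, which is standard normal.

\emph{The tail.} For even $m$, Stirling's formula shows that $\Ex\mathcal N^m=2^m(m-1)!!$ lies between $1.4\,m^{m/2}$ and $\frac12(4m)^{m/2}$. So (\ref{eq:mom}) gives $m^{m/2}\le\Ex X^m\le(4m)^{m/2}$.

Let $r\ge3$ be odd with $2r\le\delta n/8$, and let $X_-=\max(-X,0)$. Then
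\[
\Ex|X|^r\ge(\Ex X^{r-1})^{r/(r-1)}\ge(r-1)^{r/2}\ge\tfrac12r^{r/2}.
\]
Since $\Ex\mathcal N^r=0$, (\ref{eq:mom}) yields
\[
\Ex X_-^r=\tfrac12\left(\Ex|X|^r-\Ex X^r\right)\ge\tfrac15r^{r/2},\qquad\Ex X_-^{2r}\le(8r)^r.
\]
By the Paley--Zygmund inequality,
\[
\Prob\left[X\le-\sqrt r/3\right]\ge\Prob\left[X_-^r\ge r^{r/2}/10\right]\ge8^{-r}/100.
\]

Take for $r$ the least odd integer that is at least $144t^2$, so that $\sqrt r/3\ge3t+1$. If $t\le c\sqrt n$ with $c$ small, then $2r\le\delta n/8$ and $\Prob[|Y|>1]\le\eta\le8^{-r}/200$. Hence $X+Y\le-3t$ with probability at least $8^{-r}/200\ge e^{-Ct^2}$. On this event $\Theta_\Lambda(1)<E_k(i)<3$, so (\ref{eq:ratio}) is at least $t$. This proves (\ref{eq:tail}).
\end{IEEEproof}

Taking $t=c\sqrt n$ gives, for all large $n$ divisible by $8$,
\[
\boxed{\chi_n\ge\frac{\vartheta^n}{E_k(i)}\left(1+c\sqrt n\,2^{-n/4}\right)}
\]
Together with (\ref{eq:beta}) and Theorem \ref{th:upper}, this proves (\ref{eq:main}).

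\section{Back to the wiretap channel}\label{sec:back}

Let messages label the cosets of a unimodular lattice $\Lambda_e$ in a finer lattice $\Lambda_b$. Put $y=1/(2\pi\sigma_e^2)$, where $\sigma_e^2$ is Eve's noise variance. The estimate of Eve's probability of correct decision used in \cite{BO,BS} is
\[
P_{c,e}\simeq\frac{y^{k}\,\Theta_{\Lambda_e}(y)}{[\Lambda_b:\Lambda_e]}.
\]
By Corollary \ref{cor:opt}, every even unimodular lattice that meets the Siegel--Weil bound has operating point $y=1$. At that point, $\Theta_{\Lambda_e}(1)$ is the factor by which the estimate exceeds a blind guess. For large $n$, the average of this factor is above $2$ when $16\mid n$. Theorems \ref{th:upper} and \ref{th:main} show that, for all large $n$ divisible by $8$,
\[
2-Ce^{-n/10^4}\le\min_{\Lambda_e\in\Omega_n}\Theta_{\Lambda_e}(1)\le2-c\sqrt n\,2^{-n/4}.
\]
So the factor can be brought strictly below $2$ in all these dimensions, although only by an exponentially small amount.

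\section{Conclusion}

The Siegel--Weil bound is the center of an asymptotically normal law for the secrecy gain of even unimodular lattices. The best lattices exceed it by at least $c\sqrt n$ times the scale of that law, and they attain their gain at $y=1$. The proof does not construct these lattices. The exact exponential rate of $2\chi_n/\vartheta^n-1$ remains open, and so does the Belfiore--Sol\'e conjecture for general lattices with $\Theta_\Lambda(1)>1+n/(4\pi)$.

\begin{thebibliography}{99}
\bibitem{BS} J.-C. Belfiore and P. Sol\'e, ``Unimodular lattices for the Gaussian wiretap channel,'' \emph{Proc. IEEE ITW}, 2010, arXiv:1007.0449.
\bibitem{Wyner} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol. 54, 1975.
\bibitem{BO} J.-C. Belfiore and F. Oggier, ``Secrecy gain: a wiretap lattice code design,'' \emph{Proc. ISITA}, 2010, arXiv:1004.4075.
\bibitem{OSB} F. Oggier, P. Sol\'e and J.-C. Belfiore, ``Lattice codes for the wiretap Gaussian channel: construction and analysis,'' \emph{IEEE Trans. Inform. Theory}, vol. 62, 2016.
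\bibitem{CdCI} H. Cohn and M. de Courcy-Ireland, ``The Gaussian core model in high dimensions,'' \emph{Duke Math. J.}, vol. 167, 2018.
\bibitem{EH} A.-M. Ernvall-Hyt\"onen, ``On a conjecture by Belfiore and Sol\'e on some lattices,'' \emph{IEEE Trans. Inform. Theory}, vol. 58, 2012.
\bibitem{LO} F. Lin and F. Oggier, ``A classification of unimodular lattice wiretap codes in small dimensions,'' \emph{IEEE Trans. Inform. Theory}, vol. 59, 2013.
\bibitem{Pinchak} J. Pinchak, ``Wiretap codes: families of lattices satisfying the Belfiore--Sol\'e secrecy function conjecture,'' \emph{Proc. IEEE ISIT}, 2013.
\bibitem{SDS} M. Shi, X. Dai and P. Sol\'e, ``Gaussian mass inequalities for lattices,'' arXiv:2611.19749, 2026.
\bibitem{Rogers} C. A. Rogers, ``The number of lattice points in a set,'' \emph{Proc. London Math. Soc.}, vol. 6, 1956.
\bibitem{SS} A. Str\"ombergsson and A. S\"odergren, ``On the generalized circle problem for a random lattice in large dimension,'' \emph{Adv. Math.}, vol. 345, 2019.
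\bibitem{MW} A. Maloney and E. Witten, ``Averaging over Narain moduli space,'' \emph{J. High Energy Phys.}, 2020, arXiv:2006.04855.
\bibitem{Oxley} J. Oxley, \emph{Matroid Theory}, 2nd ed. Oxford University Press, 2011.
\bibitem{CDKSY} M. Christ, J. Demmel, N. Knight, T. Scanlon and K. Yelick, ``On H\"older--Brascamp--Lieb inequalities for torsion-free discrete Abelian groups,'' arXiv:1510.04190.
\bibitem{DJ} W. Duke and P. Jenkins, ``On the zeros and coefficients of certain weakly holomorphic modular forms,'' \emph{Pure Appl. Math. Q.}, vol. 4, 2008.
\bibitem{Folland} G. B. Folland, \emph{Harmonic Analysis in Phase Space}. Princeton University Press, 1989.
\bibitem{Siegel} C. L. Siegel, ``\"Uber die analytische Theorie der quadratischen Formen,'' \emph{Ann. of Math.}, vol. 36, 1935.
\bibitem{Freitag} E. Freitag, \emph{Siegelsche Modulfunktionen}. Springer, 1983.
\end{thebibliography}

\end{document}
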